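# One Bit of the Class Prior Is Enough: Minimax Learning from Positive, Negative and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning from positive, negative and unlabeled (PNU) data requires no cluster or manifold assumption. However, it requires the class prior, and guarantees for estimating the prior bring back assumptions on how well the classes are separated. In this paper, we show that it is enough to know which class is the majority, although the prior itself then remains impossible to estimate. Our key idea is to train the PNU classifier with a deliberately underestimated minority prior. We determine the minimax excess risk up to constant factors for all three sample sizes. For the misclassification rate we also find its exact leading term,
$$c_*\Big(\frac1{4n_+}+\frac1{4n_-}+\frac1{n_u}\Big)^{1/4},\qquad c_*\approx0.140,$$
which is the same for every model of finite VC dimension at least two. Finally, we show that one bit suffices for learning within arbitrary models if and only if the loss is symmetric.

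## 1 Introduction

Sakai, du Plessis, Niu and Sugiyama [1] proposed to use unlabeled data by combining the supervised risk estimator with those of positive-unlabeled and negative-unlabeled learning [2]. For a symmetric loss, the combination is unbiased whatever the two class distributions are. This approach has since been extended to convex losses and to multiple classes [3, 4].

However, the estimators contain the class prior $\pi$. In [1] it is treated as known, with a pointer to methods for estimating it. Methods based on positive and unlabeled data need irreducibility or separability conditions [5, 6], and without the prior, agnostic learning from those two samples is impossible [7]. With negative data as well, the problem is known as label shift and goes back to Robbins [8, 9]. The error bounds and minimax results for label shift [10–12] depend on a separation between the classes and become vacuous as it vanishes. For estimating $\pi$ this is unavoidable, because the data say nothing about $\pi$ when the classes coincide. We therefore ask: *how much must be known about the prior for PNU learning to need no distributional assumption at all?*

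Our starting point is that the prior is hard to estimate only when the classes are close. In that case, the ranking of classifiers under a symmetric loss depends mainly on the sign of $1-2\pi$. It is known that the *balanced* error can be minimized without the prior [13, 14]. We use the balanced classifier only as an instrument for minimizing the ordinary risk, which does depend on the prior.

Assuming only $\pi\le1/2$, we first give a modification of the method of [1] whose excess risk vanishes uniformly over all distributions. Its bound has the usual label-shift order for separated classes and needs no separation. We then prove a matching lower bound. The complexity of the model is paid for by the two largest samples, and the unknown prior by the smallest one, at a cost that does not depend on the model. Next, we find the exact asymptotic constant. Finally, we show that both the majority bit and the symmetric condition are necessary.

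Section 2 reviews the setting, Section 3 describes the method, Section 4 analyzes it, and Section 5 concludes. Full proofs are in the appendices.

## 2 Background

In this section, we state the problem and recall the estimators that we build on.

### 2.1 Problem Settings

Let $P_+$ and $P_-$ be arbitrary class distributions and let $P_u=\pi P_++(1-\pi)P_-$. We observe independent i.i.d. samples of sizes $n_+,n_-,n_u\ge2$ from these three distributions, called P, N and U data. The sizes are fixed and carry no information about $\pi$. Let $n_{(1)}\le n_{(2)}\le n_{(3)}$ be their ordered values, and put
$$\epsilon=\Big(\frac1{4n_+}+\frac1{4n_-}+\frac1{n_u}\Big)^{1/2}\asymp n_{(1)}^{-1/2},\qquad\kappa=1-2\pi,\qquad D=P_+-P_-.$$
We write $Pf$ for the mean of $f$ under $P$, and $\hat P$ for an empirical distribution.

Except in Section 4.4, the learner knows that $\pi\le1/2$, that is, $\kappa\in[0,1]$. The loss $\ell:\mathbb R\to[0,1]$ satisfies the symmetric condition
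$$\ell(t)+\ell(-t)=1,\tag{1}$$
as the ramp and zero-one losses do. For a decision function $g$, let $f_g=\ell(-g)$. The risk is
$$R(g)=\pi P_+\ell(g)+(1-\pi)P_-\ell(-g)=\pi-\pi P_+f_g+(1-\pi)P_-f_g.$$
The excess risk of a learner $\hat g$ relative to a class $\mathcal G$ is $\mathbb ER(\hat g)-\inf_{\mathcal G}R$. We assume the usual measurability, and that for every distribution $P$ and sample size $n$,
$$\mathbb E\sup_{g\in\mathcal G}|\hat Pf_g-Pf_g|\le C_{\mathcal G}/\sqrt n.\tag{2}$$
This holds for every finite class. It holds with $C_{\mathcal G}=O(\sqrt d)$ for the zero-one loss and $\pm1$-valued classes of VC dimension $d$. It also holds with $C_{\mathcal G}=O(C_wC_\phi)$ for the ramp loss and the class $\{\langle w,\phi(x)\rangle:\|w\|\le C_w\}$, $\|\phi\|\le C_\phi$, used in [1]; see [15].

### 2.2 PN, PU and NU Learning

With a candidate value $\theta$ in place of $\pi$, the three estimators in [1] read
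$$\begin{aligned}
\hat R_{\rm pn}&=\theta-\theta\hat P_+f_g+(1-\theta)\hat P_-f_g,\\
\hat R_{\rm pu}&=\theta-2\theta\hat P_+f_g+\hat P_uf_g,\\
\hat R_{\rm nu}&=\theta-\hat P_uf_g+2(1-\theta)\hat P_-f_g.
\end{aligned}$$
Let $\hat R_\theta(g)$ be any fixed convex combination of them. This covers the PNPU and PNNU estimators of [1] for every mixing weight $\gamma$. At $\theta=\pi$, it is unbiased for $R(g)$.

### 2.3 Class-prior Estimation

Every bounded function $\psi$ satisfies
$$(P_++P_--2P_u)\psi=\kappa\,D\psi.\tag{3}$$
Moment methods such as [11] solve an empirical version of this equation. Their error is of order $\epsilon/|D\psi|$, which is useless when $|D\psi|\lesssim\epsilon$.

## 3 Learning without the Class Prior

In this section, we examine the effect of a wrong prior and then describe our method.

### 3.1 Estimators with a Wrong Prior

Each of the estimators can be written as
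$$\hat R_\theta(g)=\theta+(1-2\theta)\hat Qf_g-\hat Sf_g,\tag{4}$$
with the following components.

| | $\hat Q$ | $\hat S$ | $\mathbb E\hat S$ |
|---|---|---|---|
| PN | $(\hat P_++\hat P_-)/2$ | $(\hat P_+-\hat P_-)/2$ | $D/2$ |
| PU | $\hat P_+$ | $\hat P_+-\hat P_u$ | $(1-\pi)D$ |
| NU | $\hat P_-$ | $\hat P_u-\hat P_-$ | $\pi D$ |

For any convex combination, $\hat Q$ is thus a probability measure and $\mathbb E\hat S=\beta D$ for some $\beta\in[\pi,1]$. Let $\hat\Lambda=\sup_{g,g'\in\mathcal G}\hat S(f_g-f_{g'})$.

**Lemma 1.** *Let $k=1-2\theta>0$ and let $\hat g$ minimize $\hat R_\theta$ over $\mathcal G$. Then*
$$\hat R_\pi(\hat g)-\inf_{\mathcal G}\hat R_\pi\le\min\big\{|k-\kappa|,\ |\kappa/k-1|\,\hat\Lambda\big\}.$$

*Proof.* Apply the identities
$$\kappa\hat Q-\hat S=(k\hat Q-\hat S)+(\kappa-k)\hat Q=\frac\kappa k(k\hat Q-\hat S)+\Big(\frac\kappa k-1\Big)\hat S$$
to $f_{\hat g}-f_g$, on which $k\hat Q-\hat S$ is nonpositive. For the second identity, use $\kappa/k\ge0$. ∎

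The second bound is where the majority bit enters. It says that an error in the prior is discounted by the observed separation $\hat\Lambda$, provided that $k$ is not too small. An uncertain prior should therefore be kept away from $1/2$.

### 3.2 Algorithm

Split each sample of size $n$ into a training part of size $\lfloor n/2\rfloor$ and a held-out part. From now on, $\hat R_\theta$ is computed on the training parts.

1. Let $g_0$ minimize and $g_1$ maximize $\hat R_{1/2}$ over $\mathcal G$, and set $\psi=f_{g_0}-f_{g_1}$. If $\mathcal G=-\mathcal G$, one can take $g_1=-g_0$.
2. Let $\mu_+,\mu_-,\mu_u$ be the means of $\psi$ on the three held-out parts, and set
$$\hat\kappa=\min\Big\{1,\ \frac{|\mu_++\mu_--2\mu_u|+\epsilon}{|\mu_+-\mu_-|+\epsilon}\Big\},\qquad\hat\pi=\frac{1-\hat\kappa}2.\tag{5}$$
3. Output a minimizer $\hat g$ of $\hat R_{\hat\pi}$ over $\mathcal G$.

The two copies of $\epsilon$ in (5) move $\hat\pi$ toward zero when $\psi$ separates the classes poorly. No tuning parameter is added. Our results are statistical: we assume that the extrema in Steps 1 and 3 are attained and found exactly.

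## 4 Theoretical Analyses

In this section, we bound the excess risk of the method and compare it with the best possible.

### 4.1 Excess Risk Bounds

Although $\hat\kappa$ need not be consistent, it controls both quantities in Lemma 1.

**Lemma 2.** *Condition on the training parts and let $\delta=|D\psi|$. There is a random variable $W$ with $\mathbb EW\le45$ such that*
$$|\hat\kappa-\kappa|\le\frac{W\epsilon}{\delta+\epsilon},\qquad\Big|\frac\kappa{\hat\kappa}-1\Big|\le\frac{W\epsilon}{\kappa\delta+\epsilon}.$$

Define the separation of the classes and the uniform deviation by
$$\Delta=\sup_{g,g'\in\mathcal G}D(f_g-f_{g'}),\qquad\alpha=\sup_{\theta\in[0,1/2],\,g\in\mathcal G}|\hat R_\theta(g)-\mathbb E\hat R_\theta(g)|.$$
Combining the two lemmas gives the following theorem (see Appendix A for the proofs).

**Theorem 3.** *There is a universal constant $C$ such that, for all $P_+$, $P_-$ and $\pi\le1/2$,*
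$$\mathbb ER(\hat g)-\inf_{\mathcal G}R\le C\Big(\mathbb E\alpha+\min\Big\{\Delta,\frac\epsilon{\Delta+\kappa}\Big\}\Big)\le C\Big(\mathbb E\alpha+\frac{2\epsilon}{\kappa+\sqrt\epsilon}\Big).$$
*If $\hat R_\theta$ is the PN, PU or NU estimator that omits the smallest sample, then $\mathbb E\alpha\le6C_{\mathcal G}/\sqrt{n_{(2)}}$.*

The cost of the unknown prior is thus at most of the label-shift order $\epsilon/\Delta$, and it is uniformly small as $\Delta\to0$. The method knows neither $\Delta$ nor $\kappa$. If $\pi$ is bounded away from $1/2$, the parametric rate of [1] is retained.

### 4.2 Minimax Rates

Let $M(\kappa_0)$ be the minimax excess risk over all $P_+$, $P_-$ and all priors with $\kappa\ge\kappa_0$. The learner may know $\kappa_0$, may randomize, and may output functions outside $\mathcal G$.

We say that $\mathcal G$ *shatters* $d$ points if the functions $f_g$ realize all $\{0,1\}$-patterns on them. For the zero-one loss this is the usual notion. For the ramp loss, the hyperplane class above shatters any $d\le C_w^2C_\phi^2$ points with orthogonal features of norm $C_\phi$.

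**Theorem 4.** *Suppose that $\mathcal G$ shatters $d\ge2$ points and that $C_{\mathcal G}\le C_0\sqrt d$. For all sample sizes and all $\kappa_0\in[0,1/2]$,*
$$M(\kappa_0)\asymp\min\Big\{1,\sqrt{\frac d{n_{(2)}}}\Big\}+\min\Big\{\frac1{n_{(1)}^{1/4}},\ \frac1{\kappa_0\sqrt{n_{(1)}}}\Big\},$$
*with constants depending only on $C_0$.*

The proof is in Appendix B. As an application, consider PU learning with abundant data and target excess risk $\zeta$. If the positives are the minority, $\Theta(\min\{\zeta^{-4},(\kappa_0\zeta)^{-2}\})$ negative examples are necessary and sufficient to replace the prior, however large $d$ is.

### 4.3 Exact Asymptotics

For $\kappa_0=0$ and a fixed model, the second term dominates, and its constant can be found. It comes from deciding whether $k<t$ after observing $N(k,1)$, where $k\ge0$ and a wrong decision costs $|t-k|$. Without the constraint $k\ge0$, this is a classical problem [16] whose value $0.16997\ldots$ also governs agnostic learning on a shattered set [17].

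Let $\Phi$ be the standard normal distribution function. For $t>0$ and a threshold $c\in\mathbb R$, define
$$L(t,c)=\max_{0\le k\le t}(t-k)\Phi(k-c),\qquad U(t,c)=\max_{k\ge t}(k-t)\Phi(c-k).$$
As $c$ grows, $L$ decreases continuously from $t$ to $0$, and $U$ increases continuously from $0$ to $\infty$. Let $c(t)$ be their crossing point and $r(t)$ their common value. Put
$$A=\sup_{t>0}\frac{r(t)}{\sqrt t},\qquad c_*=\frac{3^{3/4}}4A.$$
Numerically, the supremum occurs near $t=0.26$, with $A\approx0.246$ and $c_*\approx0.140$. The proofs do not use these values.

**Theorem 5.** *Let $\ell$ be the zero-one loss and let $\mathcal G$ be a fixed $\pm1$-valued class of VC dimension $2\le d<\infty$. As $n_{(1)}\to\infty$, with no restriction on the ratios of the sample sizes,*
$$M(0)=(c_*+o(1))\Big(\frac1{4n_+}+\frac1{4n_-}+\frac1{n_u}\Big)^{1/4}.$$

**Sketch of proof (see Appendix C for the full proof).** By Theorem 3, only separations $\Delta$ of order $\sqrt\epsilon$ matter. A bounded list of classifiers then competes with $\mathcal G$ for all priors at once, which reduces the input space to finitely many cells. Labeling each cell is the Gaussian problem above. Widening the separation makes the labels more consequential, but it also makes the prior easier to estimate. A moment inequality shows that the worst compromise uses just two cells, of masses $3/4$ and $1/4$.

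The leading term contains no trace of $\mathcal G$. The learner attaining it refines the method of Section 3.2 and may leave $\mathcal G$. For a fixed total number of points, the best allocation is $n_+:n_-:n_u=1:1:2$.

### 4.4 Necessity of the Two Conditions

Now let $\ell$ be any bounded loss, and suppose that the learner knows only that $\pi\in\Pi$. Call $\mathcal G$ *learnable* if some learner with output in $\mathcal G$ has excess risk tending to zero as $n_{(1)}\to\infty$, uniformly over $P_+$, $P_-$ and $\pi\in\Pi$.

**Theorem 6.** *Let the input space be Euclidean, let $\Pi\subset[0,1]$ contain at least two points, and suppose that $\ell$ is not an even function. Every finite class is learnable if and only if*

1. *$\ell(t)+\ell(-t)$ is constant, and*
2. *$\Pi\subset[0,1/2]$ or $\Pi\subset[1/2,1]$.*

The proof is in Appendix D. The symmetric condition was used in [1] to obtain unbiased estimators, and it can be dropped for that purpose [3]. Theorem 6 identifies a purpose for which it cannot be dropped.

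The phenomenon is also specific to two classes. With three classes, consider the priors $(a,\frac13,\frac23-a)$ for $a\in[\frac13,\frac23]$. Any message about the prior with finitely many values is the same for some $a<a'$. If $P_1=P_3$, these two priors generate identical data. At an atom $x$ with $P_2(x)/3=P_1(x)(a+a')/2>0$, their Bayes labels are different. Hence no finite number of bits suffices.

## 5 Conclusions

We showed that, for a symmetric loss, the class prior in PNU learning can be replaced by the identity of the majority class, with no assumption on the distributions. Underestimating the minority prior attains the minimax rate. For the misclassification rate, the worst-case cost is $(c_*+o(1))\sqrt\epsilon$ regardless of the model. We leave open the exact constant for learners restricted to $\mathcal G$, and the sharp dependence on the prior when the positives are known to be very rare.

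## A Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Define $Z$ by
$$\epsilon Z=|\mu_++\mu_--2\mu_u-\kappa D\psi|+|\mu_+-\mu_--D\psi|.$$
By (3), both expressions inside the absolute values are centered. Each has variance at most $8\epsilon^2$, since $|\psi|\le1$ and at least half of each sample is held out. Hence $W=(1+Z)^2$ satisfies $\mathbb EW\le(1+2\sqrt8)^2\le45$.

Let $a$ and $b$ be the numerator and denominator in (5). The triangle inequality and $a,b\ge\epsilon$ give
$$|a-\kappa b|\le(1+Z)\epsilon,\qquad\kappa\delta+\epsilon\le a+Z\epsilon\le(1+Z)a,\qquad\delta+\epsilon\le(1+Z)b.$$
Dividing the first inequality by $b$ and by $a$ proves the two claims for $a/b$ in place of $\hat\kappa$. Since $\kappa\le1$, truncating $a/b$ at $1$ increases neither error. ∎

*Proof of Theorem 3.* By (4) at $\theta=1/2$, we have $|\hat Sf_g-\beta Df_g|\le\alpha$ for all $g$, and $\hat S\psi=\hat\Lambda$. Therefore
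$$\delta\le\Delta,\qquad\hat\Lambda\le\beta\delta+2\alpha\le\delta+2\alpha,\qquad\beta\Delta\le\hat\Lambda+2\alpha\le\beta\delta+4\alpha.\tag{6}$$
Since $\hat R_\pi$ is uniformly within $\alpha$ of $R$, Lemmas 1 and 2 yield
$$\begin{aligned}
R(\hat g)-\inf_{\mathcal G}R&\le2\alpha+W\min\Big\{\frac\epsilon{\delta+\epsilon},\frac{\epsilon(\delta+2\alpha)}{\kappa\delta+\epsilon}\Big\}\\
&\le2\alpha+W\Big(2\alpha+\min\Big\{\delta,\frac{2\epsilon}{\delta+\kappa}\Big\}\Big).
\end{aligned}$$
Here we used $\epsilon\delta/(\kappa\delta+\epsilon)\le\min\{\delta,\epsilon/\kappa\}$.

It remains to replace $\delta$ by $\Delta$. If $\kappa\ge1/2$, then $\Delta\le2\le4\kappa$, so $\delta+\kappa\ge(\Delta+\kappa)/5$. If $\kappa<1/2$, then $\beta\ge\pi>1/4$, and (6) gives $\Delta\le\delta+16\alpha$. In that case either $\delta\ge\Delta/2$ or $\delta\le\Delta\le32\alpha$. In all cases,
$$\min\Big\{\delta,\frac{2\epsilon}{\delta+\kappa}\Big\}\le32\alpha+10\min\Big\{\Delta,\frac\epsilon{\Delta+\kappa}\Big\}.$$
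Taking expectations, first over the held-out parts and then over the training parts, proves the first inequality. The second holds because the last minimum is at most both $\sqrt\epsilon$ and $\epsilon/\kappa$.

Finally, the absolute coefficients of the empirical means in each estimator of Section 2.2 sum to at most $3$. Each training part contains at least a third of its sample. So (2) gives $\mathbb E\alpha\le3\sqrt3\,C_{\mathcal G}/\sqrt{n_{(2)}}$ when the smallest sample is omitted. ∎

## B Proof of Theorem 4

The upper bound follows from Theorem 3 and $0\le R\le1$. We bound $M(\kappa_0)$ below by each of the two terms. All distributions are supported on shattered points, so $\mathcal G$ contains a Bayes classifier. A wrong label at $x$ costs $|w(x)|$, where $w(x)=\pi P_+(x)-(1-\pi)P_-(x)$. A fractional value of $f_{\hat g}(x)$ acts as a randomized label.

**The prior term.** Use two points $x_1,x_2$, and let $a_+,a_-,a_u$ be the three probabilities of $x_1$. With $q=(a_++a_-)/2$ and $S=(a_+-a_-)/2>0$, they determine
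$$\kappa=\frac{q-a_u}S,\qquad w(x_1)=S-\kappa q.\tag{7}$$
Let $s=\kappa_0+\sqrt\epsilon/4$, which is at most $3/4$ because $\epsilon<1$. Start from
$$(a_+,a_-,a_u)=\Big(\frac{1+s}2,\ \frac{1-s}2,\ \frac{1-s^2}2\Big),$$
for which $\kappa=s$ and $w(x_1)=0$. Add $h=\pm\epsilon/100$ to the coordinate belonging to the smallest sample. By (7), the result is as follows.

| Coordinate | $\kappa-s$ | $w(x_1)$ |
|---|---|---|
| $a_+$ | $h(1-s)/(s+h)$ | $-h(1-s)^2/(2(s+h))$ |
| $a_-$ | $h(1+s)/(s-h)$ | $-h(1+s)^2/(2(s-h))$ |
| $a_u$ | $-2h/s$ | $h/s$ |

Since $|h|\le s/25$, we have $|\kappa-s|\le2|h|/s\le\sqrt\epsilon/4$. Both signs of $h$ therefore give $\kappa\in[\kappa_0,1]$. They give opposite Bayes labels at $x_1$, with $|w(x_1)|\ge|h|/(34s)$.

All the probabilities lie in $[0.115,0.885]$, so the Kullback–Leibler divergence between the two laws of the data is at most $40n_{(1)}h^2<0.01$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. Hence $M(\kappa_0)\gtrsim\epsilon/(\kappa_0+\sqrt\epsilon)$, which is of the order of the second term.

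**The complexity term.** Take $\pi=1/4$, $m=d-1$ and $0<h\le1/2$. Set $(b_+,b_-)=(0,-1)$, $(1,0)$ or $(1,-1)$ according to whether the largest sample is P, N or U. For $y\in\{\pm1\}^m$ and $i\le m$, let
$$\pi P_+(x_i)=\frac{1+b_+hy_i}{8m},\qquad(1-\pi)P_-(x_i)=\frac{1+b_-hy_i}{8m}.$$
Put the remaining mass, which is at least $1/4$ in each distribution, on $x_d$.

The law of the largest sample does not depend on $y$. Flipping one $y_i$ changes each of the other two distributions by $O(h^2/m)$ in $\chi^2$-divergence. The Bayes label of $x_i$ is $y_i$, and $|w(x_i)|\ge h/(8m)$. Choose $h$ to be a small constant times $\min\{1,\sqrt{m/n_{(2)}}\}$, so that neighboring laws of the data are within total variation $1/2$. Assouad's lemma [18] then gives $M(\kappa_0)\ge h/32$. ∎

## C Proof of Theorem 5

We first record two facts. The function $a\Phi(-a)$ decreases for $a\ge1$. Thus $L(t,t)\le U(t,t)$ for all $t$, with equality for $t\ge1$, and consequently
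$$c(t)\le t\ \text{ for all }t>0,\qquad c(t)=t\ \text{ for }t\ge1.\tag{8}$$
In particular $0<r(t)\le\min\{t,\max_aa\Phi(-a)\}$, so $0<A<\infty$.

Next, every random variable $X$ with mean zero and $\mathbb EX^2=v^2$ satisfies
$$\mathbb E\sqrt{X_+}\le\frac{3^{3/4}}4\sqrt v.\tag{9}$$
Indeed, assume $v>0$, and let $p=\Pr(X>0)$ and $\mu=\mathbb EX_+=\mathbb EX_-$. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{X_+}\le\sqrt{p\mu}$ and $v^2\ge\mu^2/p+\mu^2/(1-p)$. Hence $\mathbb E\sqrt{X_+}\le p^{3/4}(1-p)^{1/4}\sqrt v$, which is largest at $p=3/4$.

### C.1 Lower Bound

Fix $t>0$, and let $0\le k_0<t<k_1$ attain the maxima defining $L$ and $U$ at $c=c(t)$. Put
$$\sigma=\Big(\frac\epsilon{\sqrt3\,t}\Big)^{1/2},\qquad S=\frac34t\sigma,\qquad H=(k_1-k_0)\sigma S=\frac{\sqrt3}4(k_1-k_0)\epsilon.$$
In the notation of (7), the first problem has $a_\pm=3/4\pm S$ and $a_u=3/4-k_0\sigma S$. The second is obtained by shifting $a_+,a_-,a_u$ by
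$$\frac H{2n_+\epsilon^2},\qquad\frac H{2n_-\epsilon^2},\qquad-\frac H{n_u\epsilon^2}.$$
Each shift is $O(\epsilon)=o(\sigma)$, and together they increase $q-a_u$ by exactly $H$. By (7), problem $j\in\{0,1\}$ therefore has
$$\kappa=(1+o(1))k_j\sigma\in[0,1],\qquad w(x_1)=\tfrac34\sigma\,(t-k_j+o(1)).$$

All three Bernoulli variances tend to $3/16$, and
$$\frac{16}3\sum_{\text{three samples}}(\text{size})(\text{shift})^2=\frac{16H^2}{3\epsilon^2}=(k_1-k_0)^2.$$
The summands of the log-likelihood ratio are uniformly $o(1)$. By a second-order expansion and the central limit theorem, this ratio has the same limit laws as the one for testing $N(k_0,1)$ against $N(k_1,1)$.

The Neyman–Pearson lemma then implies the following for every limit point $(e_0,e_1)$ of the probabilities of mislabeling $x_1$ in the two problems [19, Chapter 15]: either $e_0\ge\Phi(k_0-c)$ or $e_1\ge\Phi(c-k_1)$. Hence
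$$M(0)\ge(1-o(1))\,\frac34\sigma r(t)=(1-o(1))\,\frac{3^{3/4}}4\,\frac{r(t)}{\sqrt t}\sqrt\epsilon.$$
Taking the supremum over $t$ proves the lower bound.

### C.2 Upper Bound on a Finite Space

**Lemma 7.** *On an input space with $K$ points, some learner has excess risk at most $(c_*+o(1))\sqrt\epsilon$ over the Bayes classifier, uniformly in $P_+$, $P_-$ and $\pi\le1/2$.*

*Proof.* All $O$ and $o$ terms are uniform in the distribution but may depend on $K$. Write $P_\pm(i)=q_i(1\pm s_i)$ with $|s_i|\le1$, taking $s_i=0$ if $q_i=0$. Identifying a classifier with $f\in\{0,1\}^K$, we have
$$\sum_iq_is_i=0,\qquad P_u(i)=q_i(1-\kappa s_i),\qquad R(f)=\pi+\sum_iq_i(\kappa-s_i)f_i.$$
Let $Q$ be the distribution $(q_i)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$, and $\|\cdot\|_1$ to $L^1(Q)$.

**Pilot estimates.** Use $\lceil\epsilon^{-7/4}\rceil$ points from each labeled sample to form plug-in estimates $\hat q_i,\hat s_i$. This is a vanishing fraction, as $n_\pm\ge1/(4\epsilon^2)$. Put $\eta=\epsilon^{3/4}$. By Chernoff's bound,
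$$\Big|\sqrt{\hat P_\pm(i)}-\sqrt{P_\pm(i)}\Big|\le\eta\quad\text{for all }i,$$
except with probability $4K\exp(-\epsilon^{-1/4})=o(\sqrt\epsilon)$. We condition on pilot data satisfying these inequalities.

The vector $z=(\sqrt{P_+(i)},\sqrt{P_-(i)})$ has length $\sqrt{2q_i}$, and $s_i$ is a 2-Lipschitz function of $z/|z|$. It follows that $|\sqrt{\hat q_i}-\sqrt{q_i}|\le\eta$ and $\sqrt{q_i}\,|\hat s_i-s_i|\le4\eta$. For a set $B$ of points, let $\psi=\hat s\mathbf 1_B$ and $v=v_B=(\sum_{i\in B}\hat q_i\hat s_i^2)^{1/2}$. Then
$$\|\hat s-s\|=O(\eta),\qquad\|\psi\|=v+O(\eta),\qquad\langle s,\psi\rangle=\|\psi\|^2+O(\eta\|\psi\|).$$

**Estimating $\kappa$.** Put $b=c_*/2$, and suppose that $v\ge b\sqrt\epsilon$. From the remaining data, compute
$$T=\frac1{v^2}\Big(\frac{\hat P_+\psi+\hat P_-\psi}2-\hat P_u\psi\Big).$$
Its mean is $\lambda\kappa$, where $\lambda=\langle s,\psi\rangle/v^2=1+O(\eta/v)$. Each of the three distributions is at most $2Q$, so $\operatorname{Var}T\le(2+o(1))\sigma^2$ with $\sigma=\epsilon/v$.

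The excess risk at point $i$ is $q_i[(\kappa-s_i)f_i+(s_i-\kappa)_+]$, and the bracket is 1-Lipschitz in $s_i$. Replacing $s_i$ by $\psi_i/\lambda$ shows that the total excess risk is at most
$$\|s-\psi\|_1+O(\eta)+\frac1\lambda\sum_iq_i\,|\psi_i-\lambda\kappa|\,\mathbf 1\big\{f_i\ne\mathbf 1\{\psi_i>\lambda\kappa\}\big\}.\tag{10}$$

**Case 1: $v_B\ge\sqrt\epsilon/b$ when $B$ is the whole space.** Use this $B$ and set $f_i=\mathbf 1\{\psi_i>T\}$. The sum in (10) is at most $|T-\lambda\kappa|$. The expected excess risk is therefore at most $(\sqrt2\,b+o(1))\sqrt\epsilon$.

Outside Case 1, take $B=\{i:|\hat s_i|\le\epsilon^{1/4}\}$. Now $\|\hat s\|=O(\sqrt\epsilon)$, so $\|\hat s-\psi\|_1\le\|\hat s\|^2/\epsilon^{1/4}=O(\eta)$. It follows that $\|s-\psi\|_1=O(\eta)$ and $Q\psi=O(\eta)$.

**Case 2: $v<b\sqrt\epsilon$.** Output $f\equiv0$. Since $\kappa\ge0$, its excess risk is at most $\|s\|_1\le b\sqrt\epsilon+O(\eta)$.

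**Case 3: $v\ge b\sqrt\epsilon$.** Here $v$ and $\sigma$ are both of order $\sqrt\epsilon$. Each $P\in\{P_+,P_-,P_u\}$ has the form $P(i)=q_i(1+as_i)$ with $|a|\le1$. Hence
$$P\psi=Q\psi+a\langle s,\psi\rangle=o(v),\qquad\big|P\psi^2-\|\psi\|^2\big|\le\epsilon^{1/4}\|s\|\,\|\psi\|=o(v^2).$$
Thus $\operatorname{Var}T=(1+o(1))\sigma^2$. Every independent summand of $T$ is $O(\epsilon^2/v^2)=o(\sigma)$. By the Berry–Esseen theorem, the distribution function of $Z=(T-\lambda\kappa)/\sigma$ is uniformly within $o(1)$ of $\Phi$.

Set $f_i=1$ exactly when $\psi_i>0$ and $T/\sigma<c(\psi_i/\sigma)$. Points with $\psi_i\le0$ contribute nothing to the sum in (10). For any other point, put $t=\psi_i/\sigma$ and $k=\lambda\kappa/\sigma\ge0$, and let $e$ be the probability of its event in (10). Fix $J\ge1$.

- If $|t-k|\le J$, the normal approximation and the definition of $r$ give $|t-k|\,e\le r(t)+J\,o(1)$.
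- If $|t-k|>J$, then by (8) the event implies $|Z|\ge|t-k|$. Chebyshev's inequality gives $|t-k|\,e\le2/J$.

Letting $J$ grow slowly, we obtain $|t-k|\,e\le A\sqrt t+o(1)$ uniformly in $t$ and $k$. The expectation of (10) is therefore at most
$$(1+o(1))\,A\sqrt\sigma\;Q\sqrt{\psi_+}+o(\sqrt\epsilon).$$
Applying (9) to $\psi-Q\psi$ gives $Q\sqrt{\psi_+}\le(3^{3/4}/4+o(1))\sqrt v$. Since $\sigma v=\epsilon$, the bound is $(c_*+o(1))\sqrt\epsilon$. ∎

### C.3 Reduction to a Finite Space

Fix $\xi\in(0,1/2)$. Use $\lfloor\xi n_\pm\rfloor$ points of the labeled samples to form the PN quantities $\hat Q$, $\hat S$, $\hat\Lambda$ and the deviation $\alpha$. By (2), $\mathbb E\alpha=O(\epsilon)$, with a constant depending on $d$ and $\xi$. Also $|\hat\Lambda-\Delta/2|\le2\alpha$. For the remaining data, $\epsilon$ increases by a factor of at most $(1-\xi)^{-1/2}$.

If $\hat\Lambda>\sqrt\epsilon/\xi$, run the algorithm of Section 3.2 on the remaining data with the PN estimator. On this event, either $\Delta\ge\sqrt\epsilon/\xi$ or $\Delta\le4\alpha$. Theorem 3 thus bounds the conditional excess risk by $O(\epsilon)+C'(\xi\sqrt\epsilon+\alpha)$, where $C'$ is universal.

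Otherwise, cover the values of $\hat Sf_g$ by $\lceil\xi^{-2}\rceil$ intervals of length $\xi\sqrt\epsilon$. For each interval that contains such a value, keep one corresponding classifier with the smallest $\hat Qf_g$. By (4) and $\kappa\ge0$, for every $g\in\mathcal G$ some kept classifier $g'$ satisfies
$$R(g')\le R(g)+\xi\sqrt\epsilon+2\alpha.$$
The kept classifiers partition the input space into at most $K=2^{\lceil\xi^{-2}\rceil}$ cells. Apply Lemma 7 to these cells and the remaining data. The Bayes classifier on the cells is at least as good as every kept classifier.

Combining the two events gives
$$\limsup\frac{M(0)}{\sqrt\epsilon}\le\max\big\{C'\xi,\ c_*(1-\xi)^{-1/4}+\xi\big\}.$$
Letting $\xi\to0$ completes the proof. ∎

## D Proof of Theorem 6

Suppose that both conditions hold. An increasing affine change of the loss gives (1) with values in $[0,1]$. After exchanging the classes if necessary, Theorem 3 shows that every finite class is learnable.

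For necessity, take $P_+=P_-=P$, so that the law of the data does not depend on $\pi$. It suffices to find two functions whose risks are ordered in strictly opposite ways by two priors in $\Pi$.

Suppose that condition 1 fails, and consider the set $\Gamma=\{(\ell(t),\ell(-t)):t\in\mathbb R\}$. Since $\ell$ is not even, $\Gamma$ contains distinct points $(a,b)$ and $(b,a)$. The line through them is $\{z:z_1+z_2=a+b\}$, and it does not contain all of $\Gamma$. Hence some $t_1,t_2,t_3$ give the vertices of a nondegenerate triangle $V$, and $V-V$ contains a disc of some radius $\rho>0$ about the origin.

Take nine inputs $x_{jk}$, $1\le j,k\le3$, and let $g(x_{jk})=t_j$ and $g'(x_{jk})=t_k$. As $P$ varies over distributions on these inputs, the vector
$$\big(P[\ell(g)-\ell(g')],\ P[\ell(-g)-\ell(-g')]\big)$$
ranges over $V-V$. Let $\bar\pi$ be the midpoint of two distinct priors in $\Pi$, and choose $P$ so that this vector equals $\rho(1-\bar\pi,-\bar\pi)$. Then $R(g)-R(g')=\rho(\pi-\bar\pi)$, which has opposite signs at the two priors.

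Suppose that condition 2 fails. Choose $t$ with $\ell(t)\ne\ell(-t)$. The risks of the constant functions $t$ and $-t$ differ by $(2\pi-1)(\ell(t)-\ell(-t))$, which takes both signs on $\Pi$. ∎
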